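# Evaluating Model Stability to Wasserstein Shifts: Root-N Inference Is Possible Exactly When 1 < p < 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before deploying a model, one would like to know how badly it could perform if one mechanism in the data changed and the others did not. Subbaswamy, Adams and Saria (2021) studied this question for shifts that reweight the data, and left Wasserstein shifts, which move the data, for future work. Under such shifts the loss at a moved point is an unknown regression function, and the worst-case risk averages a hard maximum of that function. We determine when this risk can be estimated at the parametric rate. For $s$-smooth distributions on a $d$-dimensional torus and Wasserstein orders $1<p<3$, we find the minimax rate up to logarithmic factors. Above an explicit smoothness threshold, equal to $2+d/2$ when $p\le2$, a debiased estimator gives uniformly valid $\sqrt N$ confidence intervals with no margin, uniqueness or concavity condition. Below the threshold, no estimator is uniformly $\sqrt N$-consistent. For $p=1$ and $p\ge3$, none is at any level of smoothness.

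## 1 Introduction

A reviewer of a clinical prediction model usually has data from one setting and must judge how the model will behave in others. Subbaswamy et al. (2021) proposed to let the reviewer name the mechanism that may change. The distribution of some *mutable* variables is allowed to shift, the distribution of some *immutable* variables is held fixed, and all remaining variables respond as they did before. The reviewer then estimates the risk under the worst such shift.

Their shifts are bounded reweightings. These suit decisions such as whether to order a test. They are less suited to a dose or a waiting time, where a new hospital may give every patient slightly more, or treat some patients much later. The size of such a change is naturally measured by how far the values move, that is, by a Wasserstein distance. Subbaswamy et al. name this extension as a direction for future work.

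Existing Wasserstein methods do not settle it, because they evaluate a known loss at a perturbed record. When a dose changes, the patient's vital signs and outcome change too, so the loss at the new dose must be learned. The adversary then maximizes this unknown function separately for each patient. The maximization is not concave, it has ties, and it can send many patients to nearly the same dose. Targets of this kind usually require a margin condition that limits near-ties.

We show that the geometry of transport supplies the margin condition for free. Whether it also prevents patients from piling up depends on the order $p$ of the distance, and the answer changes at $p=3$.

**Contributions:** First, we characterize the orders $p$ for which the worst-case risk can be estimated at rate $N^{-1/2}$, and for these orders we find the minimax exponent at every smoothness level (Theorem 1). Second, we give a debiased estimator whose confidence intervals are valid uniformly, without a margin condition (Theorem 2). Third, we prove the two geometric facts behind it: the worst-case risk has bounded curvature in an averaged sense, and the worst-case distribution has a square-integrable density (Lemmas 3 and 4).

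## 2 Methods

A fixed model $\mathcal M$ is evaluated with a loss $\ell=\ell(Y,\mathcal M(X))\in[0,1]$.

### 2.1 Defining Distribution Shifts

Following Subbaswamy et al. (2021), split the variables into immutable $Z$, mutable $W$ and dependent $V$. A shift replaces $P(W\mid Z)$ and preserves $P(Z)$ and $P(V\mid W,Z)$. The risk after a shift is therefore an average of
$$\mu(w,z)=\mathbb E[\ell\mid W=w,Z=z].$$
We take $W\in\mathbb T^k$ and $Z\in\mathbb T^{d-k}$, where $\mathbb T=\mathbb R/\mathbb Z$ and $1\le k\le d$. Functions on a torus are identified with periodic functions. Let $f$ be the density of $(W,Z)$. We observe $N$ i.i.d. copies of $O=(W,Z,\ell)$.

Fix an order $p$ and a radius $\rho>0$, and put $c(v)=|v|^p/p$, $b=\rho^p/p$ and $q=p/(p-1)$. A shift moves $W$ to $W+\Delta$ for a random displacement $\Delta$. It is *feasible* if
$$\mathbb E[c(\Delta)\mid G]\le b,$$
or if $|\Delta|\le\rho$ when $p=\infty$. Here $G$ is either $Z$ or a constant. The choice $G=Z$ places a Wasserstein ball around each $P(W\mid Z=z)$, as in the uncertainty sets of Subbaswamy et al. A constant $G$ lets the strata share one budget. All results cover both choices.

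### 2.2 Quantifying Performance Under Shifts

The **worst-case risk** is
$$R=\mathbb E[R_G],\qquad R_G=\sup_{\Delta\text{ feasible}}\mathbb E[\mu(W+\Delta,Z)\mid G].\tag{1}$$
For a price $\lambda\ge0$ and a function $u$, define the envelope
$$u^{[\lambda]}(w,z)=\max_{v\in\mathbb R^k}\{u(w+v,z)-\lambda c(v)\}.$$
For $1<p<\infty$, the standard dual (Appendix A) is
$$R_G=\min_{\lambda\ge0}\big\{\lambda b+\mathbb E[\mu^{[\lambda]}(W,Z)\mid G]\big\}.\tag{2}$$
Write $\lambda=\lambda(G)$ for the minimizer. The worst-case shift moves $w$ to the point $T(w,z)=w+v$ that attains $\mu^{[\lambda]}(w,z)$.

To illustrate, let $\mu$ be a rescaled cosine. Mass moves away from the trough and toward the peak. At a low price, a patient in the trough is tied between two distant destinations, and $T$ jumps. At the peak, the mass concentrates. Both effects matter for estimation.

### 2.3 Estimating the Worst-Case Risk

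The first-order condition shows that a destination $x$ can only be reached from
$$S(x,z)=x-|g|^{q-2}g,\qquad g=\nabla_w\mu(x,z)/\lambda.$$
Let $\Gamma_z$ be the set of $x$ that are optimal destinations for $S(x,z)$. Let $J=|\det D_xS|$, with $J=1$ where $g=0$ if $p>2$. Lemma 4 shows that the likelihood ratio of the worst-case distribution is
$$r(x,z)=\frac{f(S(x,z),z)}{f(x,z)}\,J(x,z)\,\mathbf 1\{x\in\Gamma_z\}.\tag{3}$$
We use it to remove the first-order error of a pilot estimate, in the manner of Chernozhukov et al. (2018).

> **Algorithm 1: Worst-case Transporter**
>
> 1. Fit a pilot $(\hat\mu,\hat f)$ on the first $n=\lceil N/\log N\rceil$ observations.
> 2. Compute $\hat\lambda$, $\hat T$ and $\hat r$ from (2) and (3), with the pilot in place of $(\mu,f)$.
> 3. For each remaining observation, let
> $$\hat\psi_i=\hat\lambda(G_i)\,b+\hat\mu^{[\hat\lambda]}(W_i,Z_i)+\hat r(W_i,Z_i)\{\ell_i-\hat\mu(W_i,Z_i)\}.$$
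>
> **Result:** the mean $\hat R$ and standard deviation $\hat\sigma$ of the $\hat\psi_i$, and the map $\hat T$.

## 3 Results

We first state the limits of estimation and the guarantee for Algorithm 1, and then the estimates on which they rest. Proofs are in the Appendix.

### 3.1 Theoretical Results

The Hölder norm $\|\cdot\|_{C^s}$ bounds the derivatives up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest ones.

**Assumption 1.** For constants $s>0$ and $L\ge1$:

- (a) $\|\mu\|_{C^s}\le L$, $\|f\|_{C^s}\le L$ and $f\ge1/L$;
- (b) $R_G\le\mathbb E[\max_w\mu(w,Z)\mid G]-1/L$;
- (c) $\operatorname{Var}(\ell\mid W,Z)\ge1/L$.

Let $\mathcal P$ be the set of such distributions. Let $\mathcal F$ be the set of pairs $(\mu,f)$ with $0\le\mu\le1$ that satisfy (a) and (b). The pilot is required to lie in $\mathcal F$.

**Remark 1 (Interpreting Assumption 1).** Condition (b) says that the budget cannot bring everyone to the worst value of $W$. With a shared budget it is a single scalar inequality. It keeps the price away from zero. Condition (c) only keeps the asymptotic variance positive. Nothing is assumed about ties, the curvature of the inner maximization, or the overlap between $P$ and the worst-case distribution.

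Define the minimax error $\mathcal E_N=\inf_{\tilde R}\sup_{P\in\mathcal P}\mathbb E|\tilde R-R|$, and put
$$\bar p=\max\{p,2\},\qquad \bar q=\frac{\bar p}{\bar p-1},\qquad s^*=\bar p+\frac{(\bar p-1)d}{2}.$$

**Theorem 1.** *Let $0<\rho\le\rho_0(p)$ and $L\ge L_0(p,s,d,\rho)$.*

*(a) If $1<p<3$, there is a constant $C$ such that, for large $N$,*
$$N^{-e}(\log N)^{-C}\le\mathcal E_N\le N^{-e}(\log N)^{C},\qquad e=\min\Big\{\frac12,\ \frac{\max\{s,\ \bar q(s-1)\}}{2s+d}\Big\}.$$
*If $s>s^*$, then $\mathcal E_N\asymp N^{-1/2}$. If $s<s^*$, then $e<1/2$.*

*(b) If $p=1$ or $3\le p\le\infty$, then $\sqrt N\,\mathcal E_N\to\infty$ for every $s$.*

*The upper bounds hold for all $\rho$ and $L$. The lower bounds hold even when $f\equiv1$ is known.*

| Order | Exponent $e$ below the threshold | Uniform $\sqrt N$ rate |
|---|---|---|
| $p=1$ | not determined | never |
| $1<p\le2$ | $\max\{s,2s-2\}/(2s+d)$ | for $s>2+d/2$ |
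| $2<p<3$ | $\max\{s,q(s-1)\}/(2s+d)$ | for $s>p+(p-1)d/2$ |
| $3\le p\le\infty$ | not determined | never |

For $s\le\bar p$, the exponent is that of estimating the whole function $\mu$, and the plug-in estimator attains it. For $s>\bar p$, Algorithm 1 attains it.

To state the guarantee for inference, let $\omega(t)=t^2$ if $p\le2$ and $\omega(t)=t^q\log(e+1/t)$ if $p>2$.

**Theorem 2.** *Let $1<p<3$ and $s>\bar p$. Suppose that, uniformly over $\mathcal P$,*
$$\omega\big(\|\nabla_w(\hat\mu-\mu)\|_\infty\big)+\|\hat\mu-\mu\|_\infty^2+\|\hat f-f\|_\infty^2=o_P(N^{-1/2}).\tag{4}$$
*Then, uniformly over $\mathcal P$,*
$$\sqrt N(\hat R-R)=\frac1{\sqrt N}\sum_{i=1}^N\psi(O_i)+o_P(1),\qquad\frac{\sqrt N(\hat R-R)}{\hat\sigma}\rightsquigarrow\mathcal N(0,1),$$
*where $\psi=\lambda b+\mu^{[\lambda]}+r(\ell-\mu)-R$. A pilot satisfying (4) exists whenever $s>s^*$.*

Thus $\hat R\pm1.96\,\hat\sigma/\sqrt N$ has asymptotic coverage 95%, uniformly over $\mathcal P$. For $p\le2$, condition (4) asks for rates faster than $N^{-1/4}$ for $f$, $\mu$ and $\nabla_w\mu$.

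### 3.2 Why No Margin or Overlap Condition Is Needed

From here on, $\lesssim$ hides constants that depend only on $(p,s,d,L,\rho)$. The first lemma replaces a margin condition. It holds however many ties $u$ creates.

**Lemma 3 (Curvature).** *Let $1<p<\infty$ and $\lambda\asymp1$. Let $u,\delta:\mathbb T^k\to\mathbb R$ have Lipschitz constants $\lesssim1$, and let $t$ be that of $\delta$. Then*
$$\int_{\mathbb T^k}\big\{(u+\delta)^{[\lambda]}+(u-\delta)^{[\lambda]}-2u^{[\lambda]}\big\}\,dw\lesssim\omega(t).$$

The integrand is nonnegative and can be of order $t$ near a tie. But a tie forces the destination to jump as $w$ varies, and the total divergence of the destination map is fixed. So ties must be rare on average.

The second lemma replaces an overlap condition.

**Lemma 4 (Overlap).** *Let $1<p<3$, $s>\bar p$ and $(\mu,f)\in\mathcal F$. For each $z$, the map $T(\cdot,z)$ pushes the density $f(\cdot,z)$ forward to $r(\cdot,z)f(\cdot,z)$. There is an $\epsilon>0$ such that $\|r\|_{2+\epsilon}\lesssim1$. The map $(\mu,f)\mapsto r$ is continuous from $\mathcal F$, with the supremum norm, to $L^2$.*

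**Remark 2 (The threshold $p=3$).** Let $p>2$ and $k=1$. Near a nondegenerate peak of $\mu$ at $0$, we have $|T(w)|\asymp|w|^{p-1}$. Hence $r(x)\asymp|x|^{-(p-2)/(p-1)}$, which is square-integrable exactly when $p<3$. Lemma 4 shows that no arrangement of critical points, degenerate or not and in any dimension, moves this threshold.

Together the lemmas control the bias.

**Proposition 5.** *Let $1<p<3$, $s>\bar p$ and $P\in\mathcal P$. Conditionally on the pilot, $\operatorname{Var}(\hat R)\lesssim1/N$, and $|\mathbb E\hat R-R|$ is at most a constant times the left side of (4).*

**Remark 3 (Limitations).** The torus removes boundaries, and some such condition is necessary. On an interval, an increasing linear $\mu$ pushes an atom onto the endpoint, and the argument of Appendix F then rules out the $\sqrt N$ rate for every $p$. We do not determine the logarithmic factors, whether the $\sqrt N$ rate holds at $s=s^*$, or the exponents in Theorem 1(b). The pilot in Appendix D is not computationally efficient, although Theorem 2 accepts any other that satisfies its conditions.

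## 4 Related Work

**Evaluating robustness:** Subbaswamy et al. (2021), Jeong and Namkoong (2020) and Li et al. (2024) study $\sqrt N$ inference for worst-case subpopulations, under conditions on the distribution of the regression function near a quantile. Li et al. dispute the debiasing argument of Subbaswamy et al.; nothing here relies on it. Thams et al. (2022) consider parametric shifts of mechanisms. Blanchet et al. (2024) evaluate stability with transport costs, but compute the loss directly on perturbed records whose labels are held fixed. To our knowledge, neither $\sqrt N$ inference nor minimax rates were known for (1) with unknown $\mu$.

**Wasserstein uncertainty sets:** The dual (2) is a conditional form of results of Blanchet and Murthy (2019) and Gao and Kleywegt (2023). Sinha et al. (2018) make the inner maximization strongly concave by taking the price above the curvature of the loss. We allow prices for which this fails, and our lower bound for $p\le2\le s$ is built at the point of failure. The expansion (10) below is analogous to the small-radius expansions of Bartl et al. (2021).

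**Estimating policy values:** Debiasing with a pushforward density is standard for a *given* shift of a continuous treatment (Díaz Muñoz and van der Laan, 2012; Haneuse and Rotnitzky, 2013; Schindl and Wasserman, 2025). For an *optimal* policy, ties generally destroy regularity (Hirano and Porter, 2012; Luedtke and van der Laan, 2016). Theorem 2 gives a setting in which they cannot.

**Proof techniques:** Carlier et al. (2024) bound the near-singular set of a convex function through the total mass of its Laplacian. Lemma 3 applies the same principle to general $p$, using the softmax smoothing familiar from entropic transport. The one-dimensional case of the integrability in Lemma 4 is closely related to the regularity of roots (Ghisi and Gobbino, 2013). Our lower bounds use the moment matching method of Lepski et al. (1999) and Cai and Low (2011).

## 5 Conclusion

The order of a Wasserstein ball is often treated as a modeling convenience. When downstream variables respond to the shift, it decides whether the worst-case risk can be estimated at the parametric rate. The common choices $p=1$ and $p=\infty$ cannot give a uniform $\sqrt N$ guarantee at any smoothness. The choice $p=2$ gives one at the lowest threshold of any order, with no margin condition. Domains with boundaries and kernel-based uncertainty sets are natural next cases.

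## Appendix A: Derivation of Equation 2

Let $1<p<\infty$ and $\lambda>0$. Reducing $v$ modulo $1$ shows that every maximizer in the envelope has $|v|\le\sqrt k/2$. Hence $\mu^{[\lambda]}(\cdot,z)$ is Lipschitz. Where it is differentiable, its gradient equals $\lambda\nabla c(v)$ for every maximizer $v$. Since $\nabla c$ is injective, the maximizer $v_\lambda$ is unique for almost every $w$.

The objective $D(\lambda)$ in (2) is therefore convex, with $D'(\lambda)=b-\mathbb E[c(v_\lambda)\mid G]$ on $(0,\infty)$. Clearly $R_G\le D(\lambda)$. If a minimizer $\lambda$ is positive, then $v_\lambda$ spends the budget exactly and attains $D(\lambda)$. If $0$ is a minimizer, then every $v_\lambda$ is feasible, and its risk tends to $D(0)$ as $\lambda\to0$. This proves (2). It follows from (2) that
$$|R_G(\mu,f)-R_G(\mu',f')|\lesssim\|\mu-\mu'\|_\infty+\|f-f'\|_\infty\tag{5}$$
for densities bounded below by $1/L$, and likewise for $R$. In particular, $\mathcal F$ is compact in the supremum norm.

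We have $D(\lambda)\ge\lambda b$ and $D(\lambda)\ge D(0)-\lambda(\sqrt k/2)^p/p$. Under Assumption 1(b), every minimizer therefore satisfies $\lambda\asymp1$.

If $s>1$, the minimizer is unique. Indeed, if $\lambda\ne\lambda'$ were both minimizers, the optimal shift $v_\lambda$ would attain both envelopes. The first-order conditions would give $\lambda\nabla c(v_\lambda)=\lambda'\nabla c(v_\lambda)$, so $v_\lambda=0$, contradicting $b>0$. By uniqueness and compactness, $\lambda$ depends continuously on $z$ and $(\mu,f)$.

## Appendix B: Proof of Lemma 3

Dividing by $\lambda$, we may take $\lambda=1$. If $p<2$, add $(|v|-\sqrt k)_+^2$ to $c(v)$. This changes no envelope and makes $c$ strongly convex. For $p\ge2$, no change is needed. In both cases
$$\langle\nabla c(v)-\nabla c(v'),v-v'\rangle\gtrsim|v-v'|^{\bar p}.\tag{6}$$
For $0<\epsilon\le1/2$, define
$$A_\epsilon u(w)=\epsilon\log\int_{\mathbb R^k}e^{\{u(x)-c(x-w)\}/\epsilon}\,dx,$$
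and let $\pi_w$ be the probability measure proportional to the integrand. After subtracting $u^{[1]}(w)/\epsilon$ from the exponent, the integral is $\lesssim1$ by the growth of $c$. It is $\gtrsim\epsilon^k$, as seen by integrating over an $\epsilon$-ball around a maximizer. Hence $|A_\epsilon u-u^{[1]}|\lesssim\epsilon\log(1/\epsilon)$.

Let $x,x'$ be independent draws from $\pi_w$. Differentiating under the integral gives
$$\operatorname{div}_w\mathbb E_{\pi_w}[x]=\frac1{2\epsilon}\,\mathbb E\big\langle x-x',\ \nabla c(x-w)-\nabla c(x'-w)\big\rangle.$$
Since $\mathbb E_{\pi_w}[x]-w$ is periodic, the left side integrates to $k$ over $\mathbb T^k$. By (6) and Jensen's inequality,
$$\int\mathbb E|x-x'|^2\,dw\lesssim\epsilon^{2/\bar p}.$$
This holds for every continuous $u$, so it holds for $u+\tau\delta$. With $\pi_w$ now formed from $u+\tau\delta$,
$$\frac{d^2}{d\tau^2}A_\epsilon(u+\tau\delta)(w)=\frac{\operatorname{Var}_{\pi_w}(\delta)}{\epsilon}\le\frac{t^2}{2\epsilon}\,\mathbb E|x-x'|^2.$$
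The integral in the lemma is therefore $\lesssim t^2\epsilon^{2/\bar p-1}+\epsilon\log(1/\epsilon)$. For $p\le2$, let $\epsilon\to0$. For $p>2$, take $\epsilon=\min\{t^q,1/2\}$. ∎

## Appendix C: Proof of Lemma 4

We first show that a map cannot have a large Jacobian on much of the set where it is small.

**Lemma 6.** *Let $g:\mathbb T^j\to\mathbb R^j$ be $C^1$, with $Dg$ $B$-Lipschitz in operator norm. Then*
$$\int_{\{|g|\le\gamma\}}(\det Dg)^2\,dx\le(B\gamma)^j.$$

*Proof.* Fix $y$. To each $x\in\mathbb R^j$ with $g(x)=y$, attach the ellipsoid
$$E_x=\{x+Dg(x)^\top a/B:\ |a|<1\}.$$
These are disjoint. Indeed, for distinct solutions $x,x'$ and $\xi=x'-x$, Taylor's theorem bounds both $|Dg(x)\xi|$ and $|Dg(x')\xi|$ by $B|\xi|^2/2$. A common point would give
$$|\xi|^2=\frac{\langle Dg(x)\xi,a\rangle-\langle Dg(x')\xi,a'\rangle}{B}<|\xi|^2.$$
The family is periodic, so its total volume per period is at most $1$. If $\beta_j$ is the volume of the unit ball, this reads $\sum_{g(x)=y}|\det Dg(x)|\le B^j/\beta_j$, with the sum over one period. By the area formula, the integral in the lemma equals the integral of this sum over $|y|\le\gamma$. ∎

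Now fix $z$, and let $g=\nabla_w\mu(\cdot,z)/\lambda$.

**The density.** For almost every $w$, the only $x\in\Gamma_z$ with $S(x)=w$ is $T(w)$. If $p\le2$, then $S$ is $C^1$. If $p>2$, then $S$ is $C^1$ on $\{g\ne0\}$ and is the identity on $\{g=0\}$. The area formula on each piece gives, for bounded measurable $\varphi$,
$$\int_{\Gamma_z}\varphi(x)f(S(x),z)J(x)\,dx=\int\varphi(T(w))f(w,z)\,dw.$$
This proves (3).

**Integrability.** If $p\le2$, then $q\ge2$ and $J$ is bounded. Let $2<p<3$, and put $\sigma=\min\{s,3\}-1\in(p-1,2]$, so that $\|g\|_{C^\sigma}\lesssim1$. Let $M_j$ be the largest absolute value of a $j\times j$ minor of $Dg$. We claim that, for $\gamma\le1$,
$$\int_{\{|g|\le\gamma\}}M_j^2\,dx\lesssim a^{2j},\qquad a=\gamma^{1-1/\sigma}.\tag{7}$$
Mollify $g$ with a symmetric kernel at scale $\gamma^{1/\sigma}$. The result $\tilde g$ satisfies
$$|g-\tilde g|\lesssim\gamma,\qquad|Dg-D\tilde g|\lesssim a,\qquad|D^2\tilde g|\lesssim a^2/\gamma.$$
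For an $i\times i$ minor of $D\tilde g$, freeze the coordinates outside its columns and apply Lemma 6 to the components in its rows. The square of that minor then has integral $\lesssim a^{2i}$ over $\{|g|\le\gamma\}$. By multilinearity, $M_j\lesssim\sum_{i=0}^ja^{j-i}\tilde M_i$, where $\tilde M_i$ refers to $D\tilde g$ and $\tilde M_0=1$. This proves (7).

Where $g\ne0$, we have $DS=I-|g|^{q-2}\Pi\,Dg$ for a bounded matrix $\Pi$. Expanding the determinant and using the Cauchy–Binet formula,
$$|J-1|\lesssim\sum_{j=1}^k|g|^{-j(2-q)}M_j.$$
Since $M_j\lesssim1$, (7) gives
$$\int_{\{\gamma/2<|g|\le\gamma\}}|J-1|^{2+\epsilon}\lesssim\sum_{j=1}^k\gamma^{j\zeta},\qquad\zeta=2(1-1/\sigma)-(2+\epsilon)(2-q).$$
Because $\sigma>p-1$, we have $1-1/\sigma>2-q$. So $\zeta>0$ for small $\epsilon$. Summing over dyadic scales,
$$\int_{\{|g|\le\gamma\}}|J-1|^{2+\epsilon}\lesssim\gamma^\zeta.\tag{8}$$
On $\{|g|>1\}$, $J$ is bounded. Hence $\|r(\cdot,z)\|_{2+\epsilon}\lesssim1$, uniformly in $z$.

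**Continuity.** Let $(\mu_n,f_n)\to(\mu,f)$ in $\mathcal F$. As $s>2$, $\mu_n\to\mu$ in $C^2$. Also $\lambda_n\to\lambda$ by Appendix A. Fix $z$. Then $S_n\to S$ uniformly. Moreover $J_n\to J$ in measure: this holds pointwise, except on $\{g=0\}$ when $p>2$, where it follows from (8) applied to $g_n$.

A limit of maximizers is a maximizer, so $\limsup\mathbf 1_{\Gamma_{n,z}}\le\mathbf 1_{\Gamma_z}$. Thus $(r_nf_n-rf)_+\to0$ in measure, and in $L^1$ by the uniform $L^{2+\epsilon}$ bound. The total masses also converge, so $r_nf_n\to rf$ in $L^1$, and then in $L^2$ by the same bound. Dominated convergence in $z$ finishes the proof. ∎

## Appendix D: Proofs of Proposition 5, Theorem 2 and the Upper Bounds

**Proof of Proposition 5.** Condition on the pilot. Lemma 4, applied to the pilot, gives the variance bound. For the bias, write
$$\delta=\mu-\hat\mu,\qquad t=\|\nabla_w\delta\|_\infty,\qquad\eta=\|\hat f-f\|_\infty,\qquad\hat v=\hat T-w,$$
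and define
$$A=\mathbb E\big[\hat\lambda b+\hat\mu^{[\hat\lambda]}(W,Z)+\delta(\hat T,Z)\big].$$
We compare $A$ with $\mathbb E\hat R$ and with $R$.

*The estimator is close to $A$.* By Lemma 4, $\int\hat r\,\delta\hat f=\int\delta(\hat T,z)\hat f$. Therefore
$$|\mathbb E\hat R-A|=\Big|\int\{\hat r\delta-\delta(\hat T,z)\}(f-\hat f)\Big|\lesssim\|\delta\|_\infty\,\eta.$$

*Upper bound on $R$.* By (2), $R\le\mathbb E[\hat\lambda b+\mu^{[\hat\lambda]}]$. Testing the envelope at $\hat v$ gives $(\hat\mu-\delta)^{[\hat\lambda]}\ge\hat\mu^{[\hat\lambda]}-\delta(\hat T,z)$. Hence
$$R-A\le\mathbb E\big[(\hat\mu+\delta)^{[\hat\lambda]}+(\hat\mu-\delta)^{[\hat\lambda]}-2\hat\mu^{[\hat\lambda]}\big]\lesssim\omega(t).$$
The last step applies Lemma 3 for each $z$, using that the integrand is nonnegative and $f\le L$.

*Lower bound on $R$.* The shift $\hat v$ spends exactly $b$ under $\hat f$. Under $f$ it spends $b'=\mathbb E[c(\hat v)\mid G]$, where $b'\asymp b$ and $|b'-b|\lesssim\eta$. Put $1+\tau=(b/b')^{1/p}$, so that $|\tau|\lesssim\eta$. The shift $(1+\tau)\hat v$ spends exactly $b$ under $f$. Its risk is therefore $\mathbb E[\hat\lambda b+F(\tau)]$, where
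$$F(\tau)=\mu(W+(1+\tau)\hat v,Z)-\hat\lambda(1+\tau)^pc(\hat v).$$
We have $\mathbb E[\hat\lambda b+F(0)]=A$. The first-order condition for $\hat v$ gives $F'(0)=\langle\nabla_w\delta(\hat T,Z),\hat v\rangle$. Also $|F''|\lesssim1$ between $0$ and $\tau$. Hence $A-R\lesssim t\eta+\eta^2$.

Since $t^2\lesssim\omega(t)$, the three bounds prove the proposition. ∎

**A pilot.** Higher-order kernel estimates $\tilde f$ of $f$ and $\tilde F$ of $\mu f$, with bandwidth $(\log n/n)^{1/(2s+d)}$, have mean squared supremum error $\lesssim(\log n/n)^{2s/(2s+d)}$ uniformly over $\mathcal P$. This is the standard rate (Stone, 1982; Giné and Nickl, 2016, Chapter 5). Choose $(\hat\mu,\hat f)$ in a finite $1/N$-net of $\mathcal F$ to minimize $\|\hat f-\tilde f\|_\infty+\|\hat\mu\hat f-\tilde F\|_\infty$. Then $\varepsilon=\|\hat\mu-\mu\|_\infty+\|\hat f-f\|_\infty$ satisfies
$$\mathbb E\varepsilon^2\lesssim(\log n/n)^{2s/(2s+d)}.$$

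**Upper bounds in Theorem 1(a).** For $s\le\bar p$, use the plug-in estimator $R(\hat\mu,\hat f)$ and (5).

For $s>\bar p$, interpolation between $C^0$ and $C^s$ gives $t\lesssim\varepsilon^{1-1/s}$. The left side of (4) therefore has expectation at most $N^{-\bar q(s-1)/(2s+d)}$ times a power of $\log N$. Proposition 5 gives the claimed bound. The exponent $\bar q(s-1)/(2s+d)$ exceeds $1/2$ exactly when $s>s^*$. In that case (4) holds and $\mathcal E_N\lesssim N^{-1/2}$. ∎

**Proof of Theorem 2.** By Appendix A and Lemma 4, the triple $(\lambda,\mu^{[\lambda]},r)$ is an $L^2$-continuous function on the compact set $\mathcal F$. It is therefore uniformly continuous. Under (4), $\|\hat\psi-R-\psi\|_2=o_P(1)$ uniformly.

Conditionally on the pilot, the average of $\hat\psi-R-\psi$ over the evaluation sample has variance $o_P(1/N)$. Its mean is $o_P(N^{-1/2})$, by Proposition 5 and $\mathbb E\psi=0$. Since $n=o(N)$, restoring the pilot observations changes the average of $\psi$ by $o_P(N^{-1/2})$. This proves the expansion.

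Finally, $\|\psi\|_{2+\epsilon}\lesssim1$ by Lemma 4, and $\mathbb E\psi^2\ge\mathbb E[r^2]/L\ge1/L$. Lyapunov's theorem and the law of large numbers for $\hat\sigma^2$ apply along every sequence in $\mathcal P$. ∎

## Appendix E: Proof of the Lower Bounds in Theorem 1(a)

Take $f\equiv1$ and $\ell\sim\text{Bernoulli}(\mu)$, with $\mu=\frac12+au$. The small constant $a$ keeps $\mu$ in $[1/4,3/4]$. Any binary classifier realizes this under 0–1 loss, with the label among the dependent variables. Since $R=\frac12+aR(u)$, we work with $u$.

Comparing $u$ with $u+N^{-1/2}$ gives $\mathcal E_N\gtrsim N^{-1/2}$. For the other term, we use three classical facts.

- **(F1)** A polynomial of degree $m$, bounded by $B$ on an interval of length $\Theta$, has derivative at most $2m^2B/\Theta$ there (Markov's inequality).
- **(F2)** For $1<q<2$, the uniform distance on $[-1,1]$ from $|\theta|^q$ to polynomials of degree $m$ is $\gtrsim m^{-q}$ (Bernstein, 1938).
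- **(F3)** If a continuous $\Psi$ on a compact interval is at uniform distance $E$ from polynomials of degree $m$, then two probability measures on that interval have the same first $m$ moments and give $\Psi$ means that differ by $2E$ (see Wu and Yang, 2016).

### E.1 A baseline with a nearly flat direction

Fix a smooth odd function $\phi$, supported in $[-1/4,1/4]$, zero near $0$ and nonnegative on $[0,\infty)$. Require that $c'(\phi)=|\phi|^{p-2}\phi$ is smooth, that $\phi'\le1$, and that $\phi>0$ and $\phi'=1$ on a closed interval $U$. A bump with ends of the form $e^{-1/x}$ and a linear steepest part will do.

For $\kappa_0\in(0,1/2]$, let $\nu(y)=(1-\kappa_0)\,l\,\phi(y/l)$, extended periodically. Choose $l$ so that $\int_0^1c(\nu)=b$. If $\rho\le\rho_0(p)$, then $l\le1$, and $l\asymp1$ uniformly in $\kappa_0$. Define
$$u_0(x)=\int_0^{x_1}c'(\nu(y))\,dy,\qquad S_0(y)=y-\nu(y).$$
Then $u_0$ is periodic, its derivatives are bounded uniformly in $\kappa_0$, and $S_0'\ge\kappa_0$.

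Put $x^0=x^0(w)=(S_0^{-1}(w_1),w_2,\dots,w_k)$. At price $1$, the disadvantage of a destination $x$ relative to $x^0$ is
$$K_w(x)=\int_{x_1^0}^{x_1}\big\{c'(\nu(y)+S_0(y)-w_1)-c'(\nu(y))\big\}\,dy+\big\{c(x-w)-c(x_1-w_1)\big\}.\tag{9}$$
Both terms are nonnegative, so $x^0$ is optimal. This shift costs $\int c(\nu)S_0'=b$, so it is the worst-case shift. It leaves a fixed fraction of the mass at the minimum of $u_0$. Hence Assumption 1(b) holds for large $L$, and continues to hold after uniformly small perturbations.

We perturb $u_0$ inside a strip $\Sigma=\{x:x_1\in I\bmod1\}$, chosen as follows.

- If $p\le2$, let $I$ be the middle third of $lU$, and put $\kappa=\kappa_0$.
- If $p>2$, take $\kappa_0=1/2$, let $I$ be the middle third of $[1/4,3/4]$, and put $\kappa=1$.

On the tripled interval $3I$ we have $S_0'=\kappa$. There $\nu\asymp1$ in the first case and $\nu=0$ in the second. The following hold uniformly in $\kappa$.

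- **(K1)** If $x\in\Sigma$ or $x^0\in\Sigma$, then $K_w(x)\gtrsim\kappa\min\{|x-x^0|,1\}^{\bar p}$.
- **(K2)** If $x^0\in\Sigma$ and $|x-x^0|$ is small, then $K_w(x)\lesssim|x-x^0|^{\bar p}$. The bound gains a factor $\kappa$ when $x-x^0$ is parallel to the first axis.
- **(K3)** The destination $x^0(W)$ has density $\kappa$ on $\Sigma$.

Property (K3) is a change of variables, and (K2) follows from (9) by Taylor expansion.

For (K1), let $\xi=\min\{|x_1-x_1^0|,|I|\}$. The path of integration in (9) contains an interval of length $\xi$ inside a copy of $3I$. Along it, $|S_0(y)-w_1|$ grows at rate $\kappa$. For $y\in3I$, we have $|c'(\nu+e)-c'(\nu)|\gtrsim\min\{|e|,1\}^{\bar p-1}$. So the first term of (9) is $\gtrsim\kappa\xi^{\bar p}$, which suffices if $\xi=|I|$. Otherwise $|x_1-w_1|\lesssim1$, and the second term is $\gtrsim\min\{|x_\perp-w_\perp|,1\}^{\bar p}$, where $\perp$ denotes the other coordinates.

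### E.2 Two priors

Let $h=N^{-1/(2s+d)}$ and $m=\lceil\log N\rceil$. Consider
$$u_\theta=u_0+t\sum_j\theta_j\varphi_j,\qquad\varphi_j(w,z)=\varphi\big((w-x^j,z-z^j)/h\big).$$
Here $\varphi$ is smooth and supported in the open unit ball of $\mathbb R^d$. The supports of the $\varphi_j$ are disjoint, and the centers $x^j$ have first coordinate in the middle third of $I$. We will always have $|t\theta_j|\le h^s$. Thus the $u_\theta$ are bounded in $C^s$, and all instances lie in $\mathcal P$ for large $L$ and $N$.

Define
$$\Phi(\theta)=b+\iint u_\theta^{[1]}\,dw\,dz.$$
Let $b_\theta(z)$ be the cost, in stratum $z$, of the displacement that attains $u_\theta^{[1]}$. We construct two product priors on $\theta$, with $m$ matching moments in each coordinate, whose means of $\Phi$ differ by an amount $\gamma_N$.

**Case 1: $p\le2$, or $p>2$ and $s<p$.** Let $\Theta=C_0m^2$, $t=h^s/\Theta$ and $\theta_j\in[-\Theta,1]$. Choose a second scale $H$:

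- If $p\le2\le s$, set $H=h$ and $\kappa=t/h^2$.
- Otherwise $s<\bar p$. Take $\kappa_0=1/2$ and $H=(t/\kappa)^{1/\bar p}$.

For large $N$, we have $t=\kappa H^{\bar p}$ and $h\le H\to0$, and either $H=h$ or $\kappa\ge1/2$.

Take $0\le\varphi\le1$, equal to $1$ on the ball of radius $1/2$. The centers form a product set. Its first factor has $\lfloor\chi H^{-k}\rfloor$ points at mutual distance at least $C_3H$. Its second has $\asymp h^{-(d-k)}$ points at mutual distance at least $2h$. The constants $C_0$ and $C_3$ are large, and $\chi$ is small. The implicit constants below do not depend on these three.

*The bumps do not interact.* For every $w$, either $x^0$ or its translate by $2h$ along the first axis lies outside all the balls $B(x^j,h)$. By (K2), that point has $K_w\le C_1t$. Since the perturbation is at most $t$, every maximizer for every $u_\theta$ lies in
$$E_w=\{x:K_w(x)\le(C_1+1)t\}.$$
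Call $w$ *affected* if $E_w$ meets some ball $B(x^j,h)$. By (K1), $x^0$ is then within $(C_2+1)H$ of $x^j$, and $E_w\subset B(x^0,C_2H)$, for a constant $C_2$. If $C_3>2C_2+4$, then $E_w$ meets only one ball. Therefore
$$\Phi(\theta)=\Phi(0)+\sum_j\Psi_j(\theta_j),$$
where $\Psi_j$ is the continuous function that gives the effect of bump $j$ alone, and $\Psi_j(0)=0$.

*A deep hole has a bounded effect.* Put $\Lambda=t\kappa H^kh^{d-k}$. By (K3), the $w$ affected by one ball have measure $\lesssim\kappa H^k$. Their envelope changes by an amount between $-C_1t$ and $t$. Hence $|\Psi_j|\lesssim\Lambda$ on all of $(-\infty,1]$.

*A small peak has a comparable effect.* Let $\theta_j=1$ and $|z-z^j|\le h/4$, and let $|x^0-x^j|$ be at most a small multiple of $H$. If $H=h$, the envelope gains $t$ at $x^0$. If $\kappa\ge1/2$, it gains at least $t/2$ at $x^j$, by (K2). It decreases nowhere, so $\Psi_j(1)\gtrsim\Lambda$ by (K3).

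*No polynomial does both.* Suppose a polynomial of degree $m$ were within $\Psi_j(1)/4$ of $\Psi_j$ on $[-\Theta,1]$. It would be $\lesssim\Lambda$ there. By (F1), its derivative would be $\lesssim\Lambda/C_0$. Yet it rises by at least $\Psi_j(1)/2\gtrsim\Lambda$ between $0$ and $1$. This is impossible for large $C_0$.

Now (F3) supplies priors for each $j$. There are $\asymp\chi H^{-k}h^{-(d-k)}\to\infty$ bumps, so
$$\gamma_N\asymp\chi\kappa t,$$
and the standard deviation of $\Phi$ under either prior is $o(\gamma_N)$.

The affected $w$ have total measure $\lesssim\chi\kappa$, and their destinations move by $O(H)$. Each of their costs changes by $O(H)$ if $p\le2$, and by $O(H^p)$ if $p>2$. Hence
$$|b_\theta(z)-b|^2\lesssim\chi^2\kappa^2H^{\bar p}\asymp\chi\gamma_N.$$

**Case 2: $p>2$ and $s\ge p$.** Let $t=h^s/m^{p+1}$ and $\theta_j\in[-1,1]$. Take $\varphi\ne0$ with integral zero, and use $\asymp h^{-d}$ bumps. Write $\delta=u_\theta-u_0$.

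By (K1), only $w\in\Sigma$ are affected, and their maximizers stay in the region where $u_0$ is constant. For these $w$,
$$u_\theta^{[1]}-u_0^{[1]}=\max_v\{\delta(w+v,z)-c(v)\}.$$
Since $|\nabla_w\delta|\lesssim t/h$, the maximizers of this problem and of its linearization have $|v|\lesssim(t/h)^{q-1}$. Taylor's theorem gives
$$u_\theta^{[1]}-u_0^{[1]}=\delta+\frac{|\nabla_w\delta|^q}{q}+O\big(th^{-2}(t/h)^{2q-2}\big).\tag{10}$$
The remainder equals $(t/h)^q\,O\big((t/h^p)^{q-1}\big)$. This is $o((t/h)^qm^{-q})$, because $t/h^p\le m^{-(p+1)}$ and $(p+1)(q-1)>q$. Integrating,
$$\Phi(\theta)=\Phi(0)+\frac{\|\nabla_w\varphi\|_q^q}{q}(t/h)^qh^d\sum_j|\theta_j|^q+o\big((t/h)^qm^{-q}\big).$$
By (F2) and (F3), there are priors with $\gamma_N\gtrsim(t/h)^qm^{-q}$. The standard deviation of $\Phi$ is again $o(\gamma_N)$. Also $|b_\theta(z)-b|^2\lesssim(t/h)^{2q}=o(\gamma_N)$.

### E.3 From a fixed price to a fixed radius

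Weak duality gives $R(u_\theta)\le\Phi(\theta)$. For the reverse inequality, start from the displacement that attains $u_\theta^{[1]}$.

The points with $w_1\in[-1/4,0]$ are unaffected. Their destinations are bounded away from the bumps, and they carry cost $b/2$. In stratum $z$, multiply their displacements by $1+\tau$, choosing $\tau$ so that the total cost is exactly $b$. Then $|\tau|\lesssim|b_\theta(z)-b|$. By the first-order condition and the bound on $u_0''$, the penalized objective falls by $O(\tau^2)$.

The new shift is feasible for either choice of $G$. Taking $\chi$ small and $N$ large, we obtain in both cases
$$\Phi(\theta)-\gamma_N/4\le R(u_\theta)\le\Phi(\theta).\tag{11}$$

### E.4 The priors cannot be distinguished

Condition on the covariates, whose law is the same under both priors. Suppose $N_j$ of them fall in bump $j$. Relative to $\theta_j=0$, the likelihood ratio of their losses is $\prod_i(1+t\theta_je_i)$. Under $\theta_j=0$, the $e_i$ are independent, centered and bounded.

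Products of the $e_i$ over distinct subsets are orthogonal, and the first $m$ moments of $\theta_j$ match. The squared $L^2$ distance between the two mixed likelihood ratios is therefore at most
$$4\sum_{i>m}\binom{N_j}{i}(Ch^{2s})^i.$$
Since $\mathbb E\binom{N_j}{i}\le(CNh^d)^i/i!$ and $Nh^{2s+d}=1$, its expectation is at most $4\sum_{i>m}C^{2i}/i!=o(N^{-4})$.

Given the covariates, the bumps are independent, and there are $O(N)$ of them. So the total variation distance between the two mixtures tends to zero. By Chebyshev's inequality and (11), $R(u_\theta)$ concentrates under the two priors on sets at distance at least $\gamma_N/2$. Hence $\mathcal E_N\gtrsim\gamma_N$.

Up to powers of $\log N$, $\gamma_N$ is $h^s$ when $s<\bar p$ and $h^{\bar q(s-1)}$ when $s\ge\bar p$. This completes the proof of Theorem 1(a). ∎

## Appendix F: Proof of Theorem 1(b)

Use the Bernoulli model of Appendix E with $u_0(w)=\cos2\pi w_1$, and let $\rho<1/4$. The problem does not involve $z$, so the two choices of $G$ agree. An optimal shift exists by compactness. Moving all mass to $\{w_1=0\}$ requires radius at least $1/4$, so Assumption 1(b) holds strictly for large $L$.

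Let $Q$ be the law of the first coordinate after an optimal shift. We claim that $Q$ has no square-integrable density.

If $p=\infty$, all points with $|w_1|\le\rho$ move to $0$, so $Q$ has an atom.

If $p<\infty$, strong duality (Appendix A for $p>1$; Blanchet and Murthy, 2019, for $p=1$) gives a price $\lambda$, positive because $R(u_0)<\max u_0$. The optimal shift spends the whole budget and moves almost every $w$ to a maximizer $x$ of $u_0(x)-\lambda c(x-w)$.

- If $p=1$, a maximizer $x\ne w$ satisfies $2\pi|\sin2\pi x_1|=\lambda$. This has finitely many solutions per period, and positive mass moves. So $Q$ has an atom.
- If $3\le p<\infty$ and $|w_1|$ is small, then $x_1$ lies between $0$ and $w_1$, since every other value is beaten by one of these two. The first-order condition gives $2\pi|\sin2\pi x_1|\le\lambda|w_1|^{p-1}$. Thus $Q([-\epsilon,\epsilon])\gtrsim\epsilon^{1/(p-1)}\ge\sqrt\epsilon$ for small $\epsilon$. A square-integrable density would make this $o(\sqrt\epsilon)$, by Cauchy–Schwarz.

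This proves the claim. By the Riesz representation theorem, for every $B$ there is a smooth $\varphi$ on $\mathbb T$ with $\|\varphi\|_2=1$ and $\int\varphi\,dQ\ge B$.

For large $N$, the instance $u_1=u_0+\varphi(w_1)/\sqrt N$ lies in $\mathcal P$. The optimal shift for $u_0$ remains feasible, so $R(u_1)\ge R(u_0)+B/\sqrt N$. The Kullback–Leibler divergence between the two samples is $\lesssim\|\varphi\|_2^2=1$, with a constant independent of $B$. Le Cam's two-point bound gives $\liminf\sqrt N\,\mathcal E_N\gtrsim B$. Since $B$ is arbitrary, $\sqrt N\,\mathcal E_N\to\infty$. ∎
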